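# Comparator-Adaptive Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give contextual bandit algorithms that adapt to the complexity of the comparator at only a logarithmic price. Suppose there are $K$ arms and the mean loss is linear in one of several feature maps, of unknown dimension $d$. We obtain regret $\tilde O(\sqrt{KdT})$ in polynomial time, which answers the linear model selection question of Foster, Krishnamurthy and Luo. The contexts may be any sequence fixed in advance. The result follows from a single oracle inequality, which also adapts to the norm, the kernel and the misspecification of the comparator, and which holds for linear and convex bandits as well. The algorithm is a black-box reduction that sets its exploration rate by auditing its own forecasts.

## 1 Introduction

Discovering that advice is poor can be much cheaper than finding good advice. Think of a traveller with a restaurant guide to a large city. To write a better guide, she would have to eat almost everywhere. To learn that the guide is unreliable, she needs only a few meals at places it rates badly. If she does not know how complicated the city is, she can budget for the second task and begin the first only when the evidence calls for it.

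The traveller faces a contextual bandit problem. In each round $t=1,\dots,T$ a learner sees a context, plays $w_t\in\mathcal W$, and observes only the loss of that action, whose mean is $f_t(w_t)$. The regret is

$$\mathcal R_T=\sum_{t=1}^T\Big(f_t(w_t)-\min_{w\in\mathcal W}f_t(w)\Big).$$

Small regret is possible when some *comparator* $u$ predicts the losses from known features, that is, when $f_t(w)\approx\langle u,\phi_t(w)\rangle$. The right amount of exploration, however, depends on the dimension, norm and accuracy of $u$, and these are unknown.

With full information, adapting to such quantities is well understood. Van der Hoeven, Cutkosky and Luo [1] began the study of comparator-adaptive convex bandits by adapting to a norm. They pointed to model selection as an instance of the broader and harder problem of adaptivity under bandit feedback.

The basic case of model selection has $K$ arms and nested linear models, where the smallest correct model has unknown dimension $d$. For i.i.d. contexts with well-conditioned covariance, Foster, Krishnamurthy and Luo [2] obtained regret $\tilde O((Kd)^{1/3}T^{2/3})$. They left open whether the rate $\sqrt{dT}$, which is optimal when $d$ is known, can be reached. The general question became a COLT open problem [3]. Its answer is negative for arbitrary policy classes [4]. To our knowledge, the linear case has remained open.

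We show that the answer in the linear case is positive, and we prove a more general statement. Given $M$ feature maps into Hilbert spaces, one algorithm guarantees, for all models $m$ and comparators $u$ simultaneously,

$$\mathcal R_T=\tilde O\Big(\sqrt{AT\,(1+C_m(u))}\Big),\qquad C_m(u)=\sum_{t=1}^T\sup_{w}\big(f_t(w)-\langle u,\phi^m_t(w)\rangle\big)^2+\|u\|^2+\Gamma_m. \tag{1}$$

Here $\Gamma_m$ is the information gain of model $m$, and $A$ measures the cost of exploring the action set. The quantity $C_m(u)$ is the usual error bound of online ridge regression. For $K$ arms, (1) therefore matches the guarantee of SquareCB [5] with its model and learning rate chosen in hindsight. Table 1 lists some consequences.

**Table 1.** Regret when $f_t=\langle u,\phi_t^m\rangle$ and the features have norm at most one. The learner knows none of $m$, $d$, $\|u\|$. The middle column also hides $\log\|u\|$, and the last assumes $\|u\|\ge1$.

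| Actions and losses | $u\in\mathbb R^d$ | $u$ in a Hilbert space |
|---|---|---|
| $K$ arms | $\tilde O(\sqrt{KdT})$ | $\tilde O(\sqrt{K\lVert u\rVert}\,T^{3/4})$ |
| Linear on a convex body in $\mathbb R^k$ | $\tilde O(\sqrt{kdT})$ | $\tilde O(\sqrt{k\lVert u\rVert}\,T^{3/4})$ |
| Convex on a convex body in $\mathbb R^k$ | $\tilde O(k^{3/2}\sqrt{dT})$ | $\tilde O(k^{3/2}\sqrt{\lVert u\rVert}\,T^{3/4})$ |

We require that the contexts do not react to the learner. Section 5 shows that this requirement cannot be dropped, and that linear models cannot be replaced by arbitrary finite classes.

**Techniques.** The reduction of [1] learns a direction and a scale separately. We separately learn a forecast of the losses and an exploration rate. The forecast comes from a standard full-information method.

The difficulty lies in the rate. A learner that explores too little collects too few labels to fit the correct model, so it may never see that model win. We therefore use *auditors*, which move the forecast a very small step towards a noisy importance-weighted regression estimate. An auditor can gain a measurable lead over the forecast with about $\sqrt d$ informative labels, long before the estimate itself is accurate. Large leads trigger more exploration. This square-root saving is exactly what (1) needs.

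**Related work.** General methods for combining bandit algorithms [6, 7] square the complexity term, which here gives $d\sqrt T$. Rates of order $\sqrt{dT}$ were known when the features of every arm are diverse [8]. Without diversity, [9] obtains a slower rate of the form $d^\alpha T^{1-\alpha}$. Misspecification tests are combined with inverse gap weighting in [10], at a cost that depends on the separation between the models. For a single known model, [11] adapts to misspecification. With an unrestricted number of arms, adapting to the dimension has a polynomial cost [12].

Our reduction to regression follows [5, 13, 14]. That testing can be quadratically cheaper than estimation is classical [15, 16], and [2] already uses this fact for model selection. Our contribution is a test that works on arbitrary, possibly misspecified designs, together with its use at every exploration scale.

In [1] and its successors for unconstrained linear bandits [17, 18], the losses are arbitrary and the comparator is an action or a sequence of actions. Those results and ours do not imply each other.

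## 2 Preliminaries

**Notation and definitions.** We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$. The notation $\tilde O$ hides powers of the logarithms of $T$, $M$, $k$ and $1/\delta$, where $\delta$ is the failure probability. Projection onto $[0,1]$ is denoted by $\operatorname{clip}$, and $\mathbb E_\nu g$ means $\mathbb E_{w\sim\nu}[g(w)]$. We assume that $T\ge2$ is known and that all maps are measurable.

### 2.1 Contextual Bandits

The action set $\mathcal W$ is a compact metric space. The learner knows a class $\mathcal F$ of continuous functions $\mathcal W\to[0,1]$, which is convex and compact in the supremum norm. For $K$ arms, $\mathcal F=[0,1]^K$.

Before play, the environment fixes two things:

- feature maps $\phi_t^m:\mathcal W\to\mathcal H_m$ into Hilbert spaces, for every round $t$ and model $m\le M$;
- the laws of independent random losses $\ell_t:\mathcal W\to[0,1]$, whose means $f_t$ belong to $\mathcal F$.

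In round $t$ the learner sees $\phi_t^1,\dots,\phi_t^M$, plays $w_t$, and observes $y_t=\ell_t(w_t)$. No model has to be correct, and the models need not be nested. Conditioning on the contexts shows that the usual i.i.d. setting is a special case.

The information gain in (1) is

$$\Gamma_m=\sup_{w_1,\dots,w_T}\log\det\Big(I+\sum_{t=1}^T\phi_t^m(w_t)\phi_t^m(w_t)^\top\Big).$$

### 2.2 Regression with Full Information

Given features $\phi_1,\dots,\phi_n$ and real labels $y_1,\dots,y_n$, the Vovk–Azoury–Warmuth (VAW) predictor [19, 20] is

$$z_t=\Big\langle\phi_t,\;V_t^{-1}\sum_{s<t}y_s\phi_s\Big\rangle,\qquad V_t=I+\sum_{s\le t}\phi_s\phi_s^\top.$$

Thus $z=Py$ for a strictly lower triangular matrix $P$ that depends only on the features. The first part of the next lemma is the known regret bound. Appendix A proves both parts.

**Lemma 1.** *Let $\Gamma=\log\det V_n$. For all $y\in[0,1]^n$ and all $u$,*

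$$\|Py-y\|^2\le\sum_t(\langle u,\phi_t\rangle-y_t)^2+\|u\|^2+\Gamma.$$

*Moreover, $\|P\|_F^2\le\Gamma$ and $\|P\|_{\rm op}^2\le6$.*

Our *forecaster* runs VAW for each model, clips the predictions, and averages them by exponential weights with rate $1/2$. Let $h_t(w)$ be the prediction it would make if the next action were $w$. The square loss on $[0,1]$ is $1/2$-exp-concave, so averaging costs at most $2\log M$ [21]. Summing over the rounds on which the forecaster is trained, we have for all $m$ and $u$

$$\sum_t(h_t(w_t)-y_t)^2\le\sum_t(\langle u,\phi^m_t(w_t)\rangle-y_t)^2+\|u\|^2+\Gamma_m+2\log M. \tag{2}$$

## 3 Comparator-Adaptive Contextual Bandits

We first describe the auditor and then the reduction. The proofs are in Appendix B.

### 3.1 Auditing a Forecaster

An auditor sees a stream of features and forecasts, and each label is revealed to it with probability $q$. It tries to achieve smaller square loss than the forecasts on the revealed labels.

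> **Algorithm 1: Auditor**
>
> **Input:** observation probability $q$ and step $\kappa$. Set the lead $G=0$.
>
> For $t=1,2,\dots$:
> 1. Receive a feature $\phi_t$ and a forecast $g_t\in[0,1]$.
> 2. Compute the VAW prediction $z_t$ from the earlier pairs $(\phi_s,J_sy_s/q)$.
> 3. Set $c_t=\operatorname{clip}(g_t+\kappa(z_t-g_t))$.
> 4. Receive $J_t\in\{0,1\}$. If $J_t=1$, receive $y_t$ and add $(g_t-y_t)^2-(c_t-y_t)^2$ to $G$.

Let $\mathcal K$ be the set of powers of two in $[1/(96T),1]$.

**Lemma 2.** *Fix features $\phi_t$ and forecasts $g_t$ for $t\le n\le T$. Let the labels $y_t\in[0,1]$, with means $f_t$, and the indicators $J_t\sim\mathrm{Bernoulli}(q)$ all be independent. Suppose that $B,C\ge1$, that some $u$ satisfies*

$$\sum_t(f_t-\langle u,\phi_t\rangle)^2+\|u\|^2+\log\det V_n\le C,$$

*and that*

$$\sum_t(f_t-g_t)^2\ \ge\ N(C,B,q):=16C+\frac{2048B+32\sqrt{CB}}{q}.$$

*Then there is a deterministic $\kappa\in\mathcal K$ for which the final lead is at least $B$ with probability at least $1/2$.*

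Regression on a $q$-fraction of the labels controls the total error only at the level $C/q$. For constant $B$, the auditor detects error at the level $C+\sqrt C/q$.

### 3.2 The Black-Box Reduction

The geometry of the action set enters only through the following interface, which Section 4 implements. We assume $1\le A\le T$, since (1) is trivial for larger $A$.

> **Interface 2: Exploration with constant $A$**
>
> **Input:** $g\in\mathcal F$ and $\Delta\in[\sqrt{A/T},1]$.
>
> **Output:** a distribution $\nu=\nu(g,\Delta)$ on $\mathcal W$.
>
> **Ensure:**
> - (i) $\mathbb E_\nu g\le\min g+\Delta$;
> - (ii) every $f\in\mathcal F$ with $\min f\le\min g-\Delta$ satisfies $\mathbb E_\nu(f-g)^2\ge\Delta^2/A$.

The interface needs a forecast in $\mathcal F$, and $h_t$ may lie outside this class. A minimax argument, of the kind used for calibrated forecasting, repairs this.

**Lemma 3.** *Let $h:\mathcal W\to[0,1]$, and assign a distribution $p_g$ on $\mathcal W$ to each $g\in\mathcal F$. There is a finitely supported distribution $\mu$ on $\mathcal F$ such that, for all $f\in\mathcal F$,*

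$$\mathbb E_{g\sim\mu}\,\mathbb E_{p_g}\big[(g-f)^2-(h-f)^2\big]\le1/T.$$

For $K$ arms we always have $h\in\mathcal F$, and we take $g=h$.

The reduction keeps a budget $B$, which is its current guess for the forecast error. It explores at levels $i=0,\dots,i_{\max}$, where $i_{\max}=\lceil\log_2T\rceil$. Level $i$ has probability $q_i\propto2^{-i}$, so $2^{-i-1}\le q_i\le2^{-i}$.

> **Algorithm 3: Black-Box Comparator-Adaptive Contextual Bandits**
>
> Set $B=1$. For $t=1,\dots,T$:
> 1. Set $\Delta_i=\min\{1,2^i\sqrt{AB/T}\}$ for each level $i$.
> 2. Get $h_t$ from the forecaster. Draw $g_t\sim\mu$ from Lemma 3, applied with $p_g=\sum_iq_i\,\nu(g,\Delta_i)$.
> 3. For every $i$, draw a candidate $w_{t,i}\sim\nu_{t,i}:=\nu(g_t,\Delta_i)$.
> 4. Draw $i_t\sim q$, play $w_t=w_{t,i_t}$, and observe $y_t$.
> 5. With an independent fair coin, declare the round a *training* round or a *test* round.
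> 6. In a training round, update the forecaster with $(w_t,y_t)$.
> 7. In a test round, start a new auditor with parameters $(q_i,\kappa)$ for every model $m$, level $i$ and $\kappa\in\mathcal K$. Advance every live auditor of type $(m,i,\kappa)$ by one step, with feature $\phi_t^m(w_{t,i})$, forecast $g_t(w_{t,i})$ and $J_t=\mathbf 1\{i_t=i\}$.
> 8. If some lead is at least $B$, double $B$ and discard all auditors.

While $B$ stays fixed, the test labels have no influence on the forecasts or the candidates. This is what allows us to apply Lemma 2.

**Theorem 1.** *Suppose $\nu$ implements Interface 2. Let $\delta\in(0,1)$ and $L=\log(2T/\delta)$. With probability at least $1-\delta$, Algorithm 3 satisfies, for all $m$ and all $u\in\mathcal H_m$,*

$$\mathcal R_T\lesssim L^3\sqrt{AT\,\big(C_m(u)+\log M+L\big)}.$$

### 3.3 Unknown Dimension, Norm and Smoothness

Suppose all features have norm at most one. Run Algorithm 3 on the enlarged list of models $2^j\phi^m$, for integers $|j|\le T$. Define the misspecification $\varepsilon_m(u)$ by

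$$\varepsilon_m(u)^2=\frac1T\sum_t\sup_w\big(f_t(w)-\langle u,\phi_t^m(w)\rangle\big)^2.$$

**Theorem 2.** *With probability at least $1-\delta$, the following bounds hold for all $m$ and $u$. The first applies when $\mathcal H_m$ has finite dimension $d_m\ge1$.*

$$\mathcal R_T=\tilde O\Big(\sqrt{Ad_mT\log(2+\|u\|)}+\sqrt A\,\varepsilon_m(u)T\Big),$$

$$\mathcal R_T=\tilde O\Big(\sqrt{AT}+\sqrt{A\|u\|}\,T^{3/4}+\sqrt A\,\varepsilon_m(u)T\Big).$$

The dependence on $d_m$, on $\|u\|\ge1$ and on $T$ is optimal up to logarithms, even for a learner who knows these quantities. The standard hard instance consists of $d$ independent two-armed problems with gaps of order $\sqrt{d/T}$ (compare [13]). It forces regret of order $\sqrt{dT}$, and its comparator has norm of order $1+d/\sqrt T$.

Theorem 2 also adapts to smoothness. Suppose the contexts lie in $[0,1]^p$, and each of $K$ arms has a mean loss with $\beta$-Hölder norm at most one, for an unknown $\beta\le\beta_{\max}$. Treat $K$, $p$ and $\beta_{\max}$ as constants. For $n\le T$, let model $n$ consist of piecewise polynomials of degree at most $\beta_{\max}$ on the grid of side $1/n$. It has dimension $O(n^p)$ and misspecification $O(n^{-\beta})$. Taking $n\asymp T^{1/(2\beta+p)}$ gives the minimax rate $\tilde O(T^{(\beta+p)/(2\beta+p)})$. The impossibility result of [22] concerns the faster rates available under a margin condition.

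## 4 Finite, Linear and Convex Bandits

We now implement Interface 2. For $K$ arms we use inverse gap weighting [13], and for linear losses we use an optimal design.

For other classes, any context-free bandit algorithm suffices: we simulate it on the forecast and record where it plays. Similar simulations are used to characterize bandit learnability in [23].

**Lemma 4.** *Let $A_0\ge1$. Suppose that for each horizon $n\le T$, some algorithm has expected regret at most $\sqrt{A_0n}$ on every fixed $f\in\mathcal F$ observed with standard Gaussian noise. Then Interface 2 can be implemented with $A=257A_0$.*

**Theorem 3.** *Interface 2 can be implemented with:*

1. *$A=K$ for $K$ arms;*
2. *$A=4(k+1)$ for the affine functions from a convex body in $\mathbb R^k$ to $[0,1]$;*
3. *$A=\tilde O(k^3)$ for the convex functions from such a body to $[0,1]$ with any given Lipschitz bound, on which $A$ does not depend.*

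The proofs are in Appendix C. Theorems 2 and 3 together give Table 1.

For $K$ arms, Algorithm 3 maintains $O(MT\log^2T)$ kernel ridge regressions. It therefore uses a number of arithmetic operations and inner products that is polynomial in $K$, $M$ and $T$. We make no efficiency claim in the other two cases.

## 5 Limits of Adaptivity

The next result shows that two natural extensions are false. It is an elementary relative of the lower bounds of Marinov and Zimmert [4]. Let $f^0$ be the two-armed instance in which arm 1 always costs $1/4$ and arm 2 costs a fresh fair bit. A one-dimensional model, or a class with one element, describes its means exactly.

**Theorem 4.** *Let $1\le d\le T$. For each setting below, there is a larger model containing $f^0$ such that every learner has expected regret above $d/8$ on $f^0$, or at least $T/20$ on some instance of the larger model.*

1. *The larger model is linear of dimension $d+1$, and the contexts may depend on past actions.*
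2. *The larger model is a finite class of log-cardinality $O(d\log T)$, and the contexts are i.i.d.*

The proof is in Appendix D. Let $D$ be the dimension of the smallest correct model, or one plus its log-cardinality. For any $\alpha\in(0,1)$, taking $d=\lceil T^{1-\alpha/2}\rceil$ rules out regret $\tilde O(D^\alpha T^{1-\alpha})$ in both settings.

## 6 Conclusion

When the contexts are fixed in advance, a bandit learner can match the regret of the optimally tuned reduction to ridge regression, up to logarithms, without knowing the complexity of the comparator. We have not optimized the logarithms, and the best dependence on $K$ for an adaptive learner remains open. It would also be useful to implement the convex case efficiently, and to identify the nonlinear classes that admit an analogue of Lemma 2.

## A Details from section 2

**Proof of Lemma 1.** Let $\rho_t=\langle\phi_t,V_t^{-1}\phi_t\rangle=1-\det V_{t-1}/\det V_t$. Then $\rho_t\in[0,1)$ and $\sum_t\rho_t\le\Gamma$.

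Put $b_t=\sum_{s\le t}y_s\phi_s$ and $\Phi_t=\langle b_t,V_t^{-1}b_t\rangle$. The Sherman–Morrison formula gives $V_{t-1}^{-1}\succeq V_t^{-1}+V_t^{-1}\phi_t\phi_t^\top V_t^{-1}$, and hence

$$\Phi_t\le\Phi_{t-1}-z_t^2+2y_tz_t+y_t^2\rho_t.$$

Summing over $t$ shows that, for every real vector $y$,

$$\|z-y\|^2\le\|y\|^2-\Phi_n+\sum_ty_t^2\rho_t=\min_u\Big\{\sum_t(\langle u,\phi_t\rangle-y_t)^2+\|u\|^2\Big\}+\sum_ty_t^2\rho_t.$$

This proves the regret bound. Taking $u=0$ gives $\|Py-y\|^2\le2\|y\|^2$, so $\|P\|_{\rm op}^2\le(1+\sqrt2)^2\le6$.

Finally, row $t$ of $P$ has squared norm $\sum_{s<t}\langle\phi_t,V_t^{-1}\phi_s\rangle^2\le\rho_t$. Therefore $\|P\|_F^2\le\Gamma$. ∎

## B Details from section 3

**Proof of Lemma 2.** Write

$$e=f-g,\qquad v=z-g,\qquad S=q\|e\|^2,\qquad U=2S+C.$$

The hypothesis gives $\|e\|^2\ge16C$, $S\ge2048B$ and $S^2\ge1024CB$. Consequently

$$S^2/U\ge\min\{S/4,\;S^2/(2C)\}\ge512B. \tag{3}$$

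Let $\kappa$ be the power of two in $(S/(32U),\,S/(16U)]$. Since $C\le\|e\|^2\le T$ and $S\ge1$, we have $2\le U/S\le3T$. Hence $\kappa\in\mathcal K$.

*Moments of $v$.* The labels $J_ty_t/q$ are independent, with means $f_t$ and variances at most $1/q$. Thus $\mathbb Ev=e+(Pf-f)$. By Lemma 1, $\|Pf-f\|\le\sqrt C\le\|e\|/4$. Using also the two norm bounds of that lemma,

$$\mathbb E\langle e,v\rangle\ge\tfrac34\|e\|^2,\qquad \operatorname{Var}\langle e,v\rangle\le\frac{\|P^\top e\|^2}{q}\le\frac{6\|e\|^2}{q},$$

$$q\,\mathbb E\|v\|^2\le2q\|e\|^2+\|P\|_F^2\le U.$$

By Chebyshev's inequality, $q\langle e,v\rangle\ge S/2$ except with probability at most $96/S\le1/8$. By Markov's inequality, $q\|v\|^2\le8U$ except with probability at most $1/8$.

*The drift of the lead.* The prediction $c_t$ depends only on earlier observations. The conditional means of the increments of $G$ therefore sum to

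$$\bar G=q\sum_t\big[e_t^2-(c_t-f_t)^2\big].$$

Clipping does not increase the distance to $f_t$, so $(c_t-f_t)^2\le(\kappa v_t-e_t)^2$. On the two events above,

$$\bar G\ge2\kappa q\langle e,v\rangle-\kappa^2q\|v\|^2\ge\kappa S-8\kappa^2U\ge\kappa S/2.$$

*The fluctuation of the lead.* Increment $t$ of $G$ has absolute value at most $2J_t|c_t-g_t|\le2\kappa J_t|v_t|$. Martingale differences are orthogonal, so $\mathbb E(G-\bar G)^2\le4\kappa^2U$. By (3), we have $|G-\bar G|\le\kappa S/4$ except with probability at most $64U/S^2\le1/8$.

All three events hold with probability at least $5/8$. In that case $G\ge\kappa S/4\ge S^2/(128U)\ge B$. ∎

**Proof of Lemma 3.** Let $\mathcal N\subseteq\mathcal F$ be a finite $T^{-1/2}$-net in the supremum norm. The payoff

$$H(g,f)=\mathbb E_{p_g}\big[(g-f)^2-(h-f)^2\big]$$

is continuous and affine in $f$, because the terms $f^2$ cancel. For each $f\in\mathcal F$, a nearest $g\in\mathcal N$ satisfies $H(g,f)\le1/T$. Since $\mathcal F$ is convex and compact, the minimax theorem gives a distribution $\mu$ on $\mathcal N$ with $\max_f\mathbb E_{g\sim\mu}H(g,f)\le1/T$. ∎

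We use two standard martingale inequalities, each valid for any $x>0$.

**(M1)** Let $X_t\in[0,1]$ be adapted, with conditional means $\bar X_t$. With probability at least $1-2e^{-x}$,

$$\sum_tX_t\le2\sum_t\bar X_t+x\qquad\text{and}\qquad\sum_t\bar X_t\le2\sum_tX_t+2x.$$

This follows from the bounds $e^X\le1+2X$ and $e^{-X}\le1-X/2$ on $[0,1]$.

**(M2)** Let $\xi_t=y_t-f_t(w_t)$, and let $s_t$ be determined before $y_t$ is revealed. With probability at least $1-e^{-x}$, for all $n$,

$$2\sum_{t\le n}s_t\xi_t\le\frac14\sum_{t\le n}s_t^2+2x.$$

This follows from Hoeffding's lemma and Ville's inequality. The coin of round $t$ is independent of $y_t$, so $s_t$ may depend on it.

**Proof of Theorem 1.** The numbers $C_m(u)$ are deterministic. It therefore suffices to treat one pair $(m,u)$ whose value is within $1$ of their infimum. Put

$$C=C_m(u)+\log M+L,\qquad e_t=f_t-g_t.$$

A *phase* is a maximal run of rounds with the same budget. Leads never exceed $T$, so there are $O(\log T)$ possible budgets.

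Let $x=\lceil c_0L\rceil$ for a large absolute constant $c_0$. The proof uses $O(\log^2T)$ events that each fail with probability at most $2\cdot2^{-x}$. It also uses $O(MT\log^2T)$ events that each fail with probability at most $e^{-x}/M$. All of them hold together with probability at least $1-\delta$.

*Step 1: the forecasts are accurate on the played actions.* On training rounds put

$$a_t=h_t(w_t)-f_t(w_t),\qquad b_t=\langle u,\phi_t^m(w_t)\rangle-f_t(w_t),$$

and on test rounds put $a_t=b_t=0$. Expanding (2) gives

$$\sum_ta_t^2\le\sum_tb_t^2+2\sum_t(a_t-b_t)\xi_t+\|u\|^2+\Gamma_m+2\log M.$$

By (M2), the noise term is at most $\frac12\sum_ta_t^2+\frac12\sum_tb_t^2+2x$. Hence $\sum_ta_t^2\lesssim C$.

Let $\mathbb E_t$ denote expectation given the history before round $t$. By Lemma 3 and the independence of the coin,

$$\mathbb E_t[e_t(w_t)^2]\le2\,\mathbb E_t[a_t^2]+1/T.$$

Applying (M1) first to $a_t^2$ and then to $e_t(w_t)^2$ yields

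$$\sum_{t=1}^Te_t(w_t)^2\lesssim C. \tag{4}$$

*Step 2: the budget stays small.* Fix an auditor by its type and starting round. In a round where it sees the label, its lead changes by

$$e_t(w_t)^2-(c_t-f_t(w_t))^2+2\xi_t\,(c_t-g_t(w_t)).$$

Apply (M2) with $x+\log M$ in place of $x$, and use

$$\tfrac14(c_t-g_t(w_t))^2\le\tfrac12e_t(w_t)^2+\tfrac12(c_t-f_t(w_t))^2.$$

It follows that the lead of every auditor is always at most $\frac32\sum_te_t(w_t)^2+2(x+\log M)$. The budget doubles only when a lead reaches it. By (4), there is an absolute constant $c_1\ge1$ such that, throughout the game,

$$B\le\bar C:=c_1C. \tag{5}$$

*Step 3: the forecasts are accurate at every level.* Fix a budget $B$ and a level $i$, and write $N=N(C,B,q_i)$. Condition on the history up to the start of the phase with budget $B$, if that phase occurs. Consider the *frozen run*, which continues to round $T$ with the same randomness but omits line 8. It agrees with the true run through the last round of the phase.

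In the frozen run, the pairs $(i_t,\ell_t)$ of the test rounds affect only the auditors. Condition further on all its coins, forecasts, candidates and training observations. Under this conditioning, the pairs $(i_t,\ell_t)$ of the test rounds are still independent and have their original laws. The features $\phi_t^m(w_{t,i})$ and the forecasts $g_t(w_{t,i})$ are now fixed.

Cut the test rounds into consecutive blocks, closing a block as soon as its sum of $e_t(w_{t,i})^2$ reaches $N$. Each complete block has a sum in $[N,N+1)$. Each satisfies the hypotheses of Lemma 2, with labels $\ell_t(w_{t,i})$ and indicators $\mathbf 1\{i_t=i\}$. So with probability at least $1/2$, some auditor of model $m$ and level $i$ that starts at the block's first round has lead at least $B$ at its last round.

These events are independent across blocks. If one of them occurs, the true phase has ended by the end of that block. Hence, except with probability $2^{-x}$,

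$$\sum_{\text{test rounds }t\text{ of the phase}}e_t(w_{t,i})^2\le x(N+1).$$

This bound holds trivially when there are fewer than $x$ complete blocks.

Now return to the true run, without conditioning. Given the past and $g_t$, the variable $\mathbf 1\{t\text{ is a test round}\}\,e_t(w_{t,i})^2$ has mean $\frac12\mathbb E_{\nu_{t,i}}e_t^2$. Membership of $t$ in the phase is determined by the past. Using (M1), (5) and $q_i\ge2^{-i-1}$, we obtain

$$\sum_{t\text{ in the phase}}\mathbb E_{\nu_{t,i}}e_t^2\lesssim L\Big(\bar C+2^i\sqrt{\bar CB}\Big). \tag{6}$$

*Step 4: the regret.* Put $\eta_t=\min g_t-\min f_t$. Then

$$\mathcal R_T=\sum_te_t(w_t)+\sum_t\big(g_t(w_t)-\min g_t\big)+\sum_t\eta_t.$$

By (4) and the Cauchy–Schwarz inequality, the first sum is $O(\sqrt{TC})$.

By property (i) of the interface, each term of the second sum has conditional mean at most $\sum_iq_i\Delta_i\le(i_{\max}+1)\sqrt{AB/T}$. By (M1) and (5), that sum is $O(L\sqrt{AT\bar C})$.

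For the third sum, let $\Delta_*=\sqrt{A\bar C/T}$, so that $\Delta_0\le\Delta_*$ in every phase. The rounds with $\eta_t\le2\Delta_*$ contribute at most $2\sqrt{AT\bar C}$.

Assign each remaining round to the smallest level $i$ with $\eta_t\le2\Delta_i$. Such a level exists because $\Delta_{i_{\max}}=1$. We have $i\ge1$ and $2\Delta_{i-1}<\eta_t\le1$, so

$$\Delta_*<\Delta_i=2^i\sqrt{AB/T}<\eta_t.$$

Property (ii) of the interface therefore gives

$$\eta_t\le2\Delta_i\le\frac{2A}{\Delta_i}\,\mathbb E_{\nu_{t,i}}e_t^2.$$

By (6), the rounds assigned to one level within one phase contribute at most a constant times

$$L\left(\frac{A\bar C}{\Delta_*}+\frac{A\,2^i\sqrt{\bar CB}}{2^i\sqrt{AB/T}}\right)=2L\sqrt{AT\bar C}.$$

This bound depends on neither the level nor the budget. Summing it over the $O(L^2)$ pairs of a phase and a level completes the proof. ∎

**Proof of Theorem 2.** In the model $2^j\phi^m$, the comparator $2^{-j}u$ has squared approximation error $T\varepsilon_m(u)^2$ and squared norm $4^{-j}\|u\|^2$. The information gain of this model is at most $4^jT$. In finite dimension it is also at most $d_m\log(1+4^jT)$.

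The first bound is trivial if $\|u\|>2^T$, because $\mathcal R_T\le T$. Otherwise, apply Theorem 1 with the smallest $j\ge0$ such that $2^j\ge\|u\|$.

For the second bound, put $r=\max\{\|u\|,T^{-1/2}\}$. The bound is trivial if $r>\sqrt T$. Otherwise, choose $j$ with $r/\sqrt T\le4^j<4r/\sqrt T$. The squared norm and the information gain then sum to at most $5r\sqrt T$, and Theorem 1 applies. ∎

## C Details from section 4

**Proof of Lemma 4.** Let $n=\lceil256A_0/\Delta^2\rceil$, so that $n\le A/\Delta^2\le T$. Let $\mathbb P_f$ be the law of an $n$-round run of the algorithm on $f$. Define $\nu$ as the law of the action in a uniformly random round under $\mathbb P_g$. Property (i) holds because $\sqrt{A_0/n}\le\Delta$.

Suppose $\min f\le\min g-\Delta$. Let $D$ be the event that the average observation is at most $\min g-\Delta/2$. The average noise has variance $1/n$, so

$$\mathbb P_g(D)\le\frac4{n\Delta^2}\le\frac1{64}.$$

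Under $\mathbb P_f$, the event $D$ can fail only if the average regret or the average noise exceeds $\Delta/4$. The Markov and Chebyshev inequalities give $\mathbb P_f(D^c)\le1/4+1/16$.

The two laws are therefore at total variation distance at least $1/2$. By Pinsker's inequality and the chain rule,

$$\tfrac12\le\mathrm{KL}(\mathbb P_g\,\|\,\mathbb P_f)=\tfrac n2\,\mathbb E_\nu(f-g)^2.$$

Thus $\mathbb E_\nu(f-g)^2\ge1/n\ge\Delta^2/A$. ∎

**Proof of Theorem 3.** Let $w^\circ$ minimize $g$, and put $\gamma(w)=g(w)-\min g$. Given $f$ as in property (ii), let $w^*$ minimize $f$ and put $e=g-f$. Then $e(w^*)\ge\Delta+\gamma(w^*)$.

*Finitely many arms.* Give each arm $w$ the mass $\Delta/(K(\Delta+\gamma(w)))$, and add the remaining mass to $w^\circ$. Then $\mathbb E_\nu\gamma\le\Delta$ and $\nu(w^*)e(w^*)^2\ge\Delta^2/K$.

*Affine losses.* Let $\mathcal S=\{w\in\mathcal W:\gamma(w)\le\Delta\}$. The Kiefer–Wolfowitz theorem [24] gives a distribution $\nu$ on $\mathcal S$ such that $\max_{\mathcal S}a^2\le(k+1)\,\mathbb E_\nu a^2$ for every affine function $a$. Property (i) is immediate.

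Put $\lambda=\Delta/(\Delta+\gamma(w^*))$ and $w'=(1-\lambda)w^\circ+\lambda w^*$. Then $w'\in\mathcal S$, and

$$e(w')-(1-\lambda)e(w^\circ)=\lambda e(w^*)\ge\Delta.$$

Hence $\max_{\mathcal S}|e|\ge\Delta/2$, which gives property (ii).

*Convex losses.* Bakhtiari et al. [25] prove the following. On any convex body in $\mathbb R^k$, with convex losses in $[0,1]$ and centered noise satisfying $\mathbb E\exp(\xi^2)\le2$, there is an algorithm whose regret is $O(k^{3/2}\sqrt n\,\mathrm{polylog}(nk/\delta))$ with probability at least $1-\delta$.

Halving the observations makes standard Gaussian noise satisfy their condition. Taking $\delta=1/(3n)$ converts their bound into a bound in expectation. Lemma 4 then applies with $A_0=\tilde O(k^3)$. ∎

## D Details from section 5

**Proof of Theorem 4.** In the alternative instances, arm 1 costs $1/4$ and arm 2 costs a fixed bit $\sigma(x)$ in context $x$. We draw $\sigma$ at random before play. In each setting, the contexts follow the same rule under $f^0$ and under the alternatives.

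*Setting 1.* The contexts are $1,\dots,d$, and their bits are independent and fair. The context in a round is one plus the number of earlier pulls of arm 2, capped at $d$. The linear model has one indicator feature for arm 1 and one for arm 2 in each context. It contains $f^0$ and all the alternatives.

Let $D_t$ be the event that arm 2 was pulled fewer than $d$ times before round $t$.

*Setting 2.* The contexts are uniform on a field of size $2^r\in[8T^2,16T^2)$. Let $\sigma(x)$ be the first bit of $Q(x)$, where $Q$ is a uniformly random polynomial of degree less than $d$. The bits at any $d$ distinct contexts are then independent and fair. Together with $f^0$, the class has at most $(16T^2)^d+1$ elements.

Define $D_t$ as before, with the added requirement that the first $t$ contexts are distinct. This requirement fails with probability at most $1/16$.

*Both settings.* On $D_t$, every bit observed so far was fresh. Hence $D_t$ has the same probability under $f^0$ as under the random alternative.

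Suppose the expected regret on $f^0$ is at most $d/8$. Each pull of arm 2 adds $1/4$ to that regret, so the expected number of pulls is at most $d/2$. Markov's inequality gives $\mathbb P(D_t)\ge1/2-1/16$.

Under the random alternative and on $D_t$, the current bit is fair and independent of everything the learner has seen. The conditional expected regret in round $t$ is then $1/8$ for arm 1 and $3/8$ for arm 2. Off $D_t$, the regret of the round is nonnegative. The expected total regret is therefore at least $7T/128\ge T/20$, and some fixed $\sigma$ attains at least this value. ∎
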